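# A Level-by-Level Approach to the Regret of Hierarchical Nearest Neighbour

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical nearest neighbour algorithm HNN of Pasteris, Dwyer, Hicks and Mavroudis for adversarial contextual bandits in metric spaces, and give a short proof of its general regret bound. We label the algorithm's tree by approximate nearest neighbours outside the margin. The vertices on any one level whose labels differ from their parents' then form a packing, and summing over the levels gives the bound. The proof needs no additional assumptions. It also improves the complexity term from $\Psi\ln(1/\Lambda)^2$ to $\Psi\ln(1/\Lambda)$, where $\Psi$ is the packing complexity and $\Lambda$ is the width of the margin.

## 1 Introduction

We consider contextual bandits in which the contexts lie in a bounded metric space and an adversary chooses both the contexts and the losses. For this problem Pasteris et al. (2025) proposed HNN, which arranges the trials in a tree and runs a bandit algorithm on that tree. Their main result, Theorem 5.2, bounds the regret against any policy while allowing any set of trials, called the *margin*, to be held out when the policy's complexity is measured. They deduce their other upper bounds on the regret from it.

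The bandit algorithm, due to Pasteris et al. (2023a), competes with every labelling of the tree that cuts few edges. The difficulty of the theorem is therefore geometric: one must find such a labelling whose loss is close to that of the given policy. The published proof has six definitions and twenty-one lemmas. It finds a frontier in the tree below which the policy is locally constant outside the margin, and thins this frontier to a single packing that spans all levels. It then charges the frontier to the packing and the cut edges to the frontier. Each charge costs a logarithmic factor.

Our proof has no frontier, thinning or charging. Going down the tree, we give each vertex the label of its nearest trial outside the margin. When a vertex is far from all such trials, relative to its level, we use its label for its whole subtree. If an edge is cut, two differently labelled trials outside the margin must then lie close to it. Since the algorithm keeps each level well separated, the cut vertices of a level already form a packing. Only one logarithm appears, namely the number of levels.

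The proof is in Appendix A. As in the original, the guarantee of the bandit algorithm on a tree, which involves no metric, is applied at the end. We prove that guarantee for the belief propagation version of HNN and quote it for the faster CBNN version.

### 1.1 Additional Related Work

The closest work is Pasteris et al. (2025) and its preprint, Pasteris et al. (2023b). These contain the only earlier analyses of HNN that we know of. The preprint uses the same frontier and thinning. With a slightly different packing number, it states a bound that has one logarithm in the term multiplying $\sqrt{KT}$ and an extra additive term $\Psi\ln(1/\Lambda)^2$. We take three things from these papers: the plan of passing through a surrogate labelling, the idea of copying the parent's label when no trial outside the margin is near, and the two elementary properties of the tree that we reprove in Lemma A.1. Our contribution is the choice of surrogate and the direct count of its cut edges.

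Both steps have classical relatives. Refining a cell until it is small compared with its distance from a given set goes back to Whitney (1934). That one site is an approximate nearest neighbour for all of such a cell is an idea from approximate Voronoi diagrams (Har-Peled, 2001; Arya & Malamatos, 2002). Bounding each scale by a packing number is standard for zooming algorithms (Kleinberg et al., 2008; Slivkins, 2009), and Kuzborskij & Cesa-Bianchi (2020) analyse prunings of an online hierarchical net level by level. Appendix B is the usual analysis of EXP4 (Auer et al., 2002), with the tree prior used by Pasteris et al. (2023a).

### 1.2 Notation

We write $[N]:=\{1,\dots,N\}$, and $[\![P]\!]$ for the indicator of a predicate $P$. A vertex counts as one of its own ancestors. A minimum over an empty set of distances is taken to be $1$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $K$ and $T$.

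## 2 Problem Description

There are $T\ge2$ trials and $K\ge2$ actions. Before play begins, Nature fixes a symmetric matrix $\boldsymbol\Delta\in[0,1]^{T\times T}$ that has zero diagonal and satisfies the triangle inequality. Distinct trials may be at distance zero. Nature also fixes, for each trial $t$ and action $a$, a distribution on $[0,1]$ from which the loss $\ell_{t,a}$ is drawn. On trial $t$, Learner sees $\Delta_{s,t}$ for all $s\le t$, picks an action $a_t\in[K]$, and observes $\ell_{t,a_t}$.

The *regret* against a labelling $\boldsymbol u\in[K]^T$ is:
$$R(\boldsymbol u):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,u_t}].$$
A *policy* is a labelling $\boldsymbol y$ such that $y_s=y_t$ whenever $\Delta_{s,t}=0$.

## 3 The Algorithm

We recall HNN with parameters $c\ge1$ and $\rho>0$. Its binning radius is $\epsilon=0$, as in the theorem we are proving.

### 3.1 The Tree

A *$c$-nearest neighbour* of $t$ in a set $\mathcal H$ is a trial $s\in\mathcal H$ with $\Delta_{s,t}\le c\Delta_{q,t}$ for all $q\in\mathcal H$. HNN maintains *levels* $\mathcal H_0,\mathcal H_1,\dots$, all initially empty except for $\mathcal H_0=\{1\}$. Trial $1$ is the root, and each trial $t>1$ receives a parent $p_t$ as follows.

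1. In each non-empty level $\mathcal H_d$, find a $c$-nearest neighbour $s_d$ of $t$.
2. If $\Delta_{s_d,t}=0$ for some $d$, set $p_t:=s_d$ for such a $d$. In this case $t$ is *binned* and joins no level.
3. Otherwise, let $\delta$ be the largest $d\ge0$ with $\Delta_{s_d,t}\le2^{-d}$. Set $p_t:=s_\delta$ and add $t$ to $\mathcal H_{\delta+1}$.

In step 3 the value $d=0$ always qualifies. The members of $\mathcal H_d$ have depth $d$, and the tree does not depend on the losses or the actions.

A labelling $\boldsymbol u$ *cuts* a vertex $t>1$ if $u_t\ne u_{p_t}$. We define:
$$\Phi(\boldsymbol u):=1+\sum_{t=2}^T[\![u_t\ne u_{p_t}]\!].$$
HNN chooses its actions by either of the next two methods.

### 3.2 Belief Propagation

Let $\eta:=\rho/\sqrt{KT}$. Let $\tau_{a,a}:=1-1/T$, and let $\tau_{a,b}:=1/((K-1)T)$ for $a\neq b$. On trial $t$, a labelling $\boldsymbol u$ has weight:
$$w_t(\boldsymbol u):=\frac1K\left(\prod_{s=2}^T\tau_{u_{p_s},u_s}\right)\exp\left(-\eta\sum_{s<t}\hat\ell_{s,u_s}\right).$$
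Action $a$ is played with probability $\pi_{t,a}$ proportional to $\sum_{\boldsymbol u:\,u_t=a}w_t(\boldsymbol u)$, and the loss estimates are $\hat\ell_{t,a}:=[\![a_t=a]\!]\ell_{t,a}/\pi_{t,a}$.

The rows of $\tau$ sum to one, so the coordinates after $t$ sum out. Hence $\boldsymbol\pi_t$ is a marginal on the tree built so far, and HNN computes it by belief propagation. Our $\eta$ is that of Pasteris et al. (2023a), for which the regret bounds are stated. The pseudocode of Pasteris et al. (2025) has $1/\rho$ in place of $\rho$, which is a reparametrisation.

**Theorem 3.1.** *With belief propagation, every $\boldsymbol u\in[K]^T$ satisfies:*
$$R(\boldsymbol u)\le\left(\frac\rho2+\frac{1+\Phi(\boldsymbol u)\ln(KT)}{\rho}\right)\sqrt{KT}.$$

*Proof.* See Appendix B. □

### 3.3 CBNN

The second method passes $p_t$ to the algorithm CBNN and plays the action it returns. We need only the following guarantee.

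**Theorem 3.2** (Pasteris et al., 2023a, Theorem 3.3). *Let parents $p_t\in[t-1]$ and losses in $[0,1]$ be fixed in advance. Then CBNN with parameter $\rho$ satisfies, for every $\boldsymbol u\in[K]^T$:*
$$R(\boldsymbol u)\le\tilde{\mathcal O}\left(\left(\rho+\frac{\Phi(\boldsymbol u)}{\rho}\right)\sqrt{KT}\right).$$

The bound extends to our random losses by conditioning on them.

## 4 Performance in General Metric Spaces

Fix any constant $\beta>2$ and put:
$$\lambda:=\frac{\beta+2}{\beta-2}\qquad;\qquad z:=\frac1{2c(\beta+1)}.$$
Fix also a policy $\boldsymbol y$ and a *margin*, which may be any set $\mathcal M\subseteq[T]$. The algorithm knows none of $\beta$, $\boldsymbol y$ and $\mathcal M$. The packing complexity and the excesses below are defined as in Pasteris et al. (2025).

### 4.1 Packing Complexity

Define:
$$\gamma_t:=\min\{\Delta_{s,t}\mid s\in[T]\setminus\mathcal M,\ y_s\ne y_t\}\qquad;\qquad\Lambda:=\min_{t\in[T]}\gamma_t .$$
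Because $\boldsymbol y$ is a policy, $0<\Lambda\le1$. Call $\mathcal S\subseteq[T]$ a *packing* if $\Delta_{s,t}>z\gamma_t$ for all distinct $s,t\in\mathcal S$. The *packing complexity* $\Psi$ is the largest size of a packing. We also write:
$$L:=\log_2\frac{2(\beta+1)}{\Lambda}.$$

**Theorem 4.1.** *For every policy $\boldsymbol y$ and margin $\mathcal M$, HNN with $\epsilon=0$ satisfies:*
$$R(\boldsymbol y)\le|\mathcal M|+\tilde{\mathcal O}\left(\left(\rho+\frac{\Psi L}{\rho}\right)\sqrt{KT}\right).$$

*Proof.* Apply Theorem 4.2, in which each $\mu_t$ is at most $1$. □

### 4.2 Excesses

For each trial $t$ define:
$$\theta_t:=\min\{\Delta_{s,t}\mid s\in[T]\setminus\mathcal M\}\qquad;\qquad\mathcal Y_t:=\{y_s\mid s\in[T],\ \Delta_{s,t}\le\lambda\theta_t\}.$$
The *excess* of $t$ is:
$$\mu_t:=\max_{a\in\mathcal Y_t}\mathbb E[\ell_{t,a}-\ell_{t,y_t}].$$
We can now state the main theorem.

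**Theorem 4.2.** *For every policy $\boldsymbol y$ and margin $\mathcal M$, HNN with $\epsilon=0$, using either belief propagation or CBNN, satisfies:*
$$R(\boldsymbol y)\le\sum_{t\in\mathcal M}\mu_t+\tilde{\mathcal O}\left(\left(\rho+\frac{\Psi L}{\rho}\right)\sqrt{KT}\right).$$

*Proof.* See Appendix A. □

### 4.3 Comparison to the Original Bound

Theorem 5.2 of Pasteris et al. (2025) has $\ln(1/\Lambda)^2$ where we have $L$. Their logarithm must be read as at least a positive constant, since otherwise the complexity term would vanish for every policy when all distinct trials are at distance $1$. With this reading, $L\in\mathcal O(\ln(1/\Lambda))$.

Their proof also allows any $\beta>2$, and its two constants equal $2\lambda$ and $z/4$ in our notation. Increasing $\lambda$ can only increase the excesses, and decreasing $z$ can only increase $\Psi$. Hence Theorem 4.2 implies their theorem for every choice of their constants.

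## 5 Conclusion

The regret bound of HNN follows from one observation: under a suitable nearest neighbour labelling, the cut vertices on each level of the tree form a packing. This proves the theorem in its full generality, saves a logarithmic factor and improves both constants.

## A Proof of Theorem 4.2

We construct a labelling $\hat{\boldsymbol y}$ such that:
$$\hat y_t\in\mathcal Y_t\ \text{ for all }t\in[T]\qquad\text{and}\qquad\Phi(\hat{\boldsymbol y})\le1+\Psi L.\tag{1}$$
If $\mathcal M=[T]$ then the constant labelling with value $y_1$ satisfies (1), so assume $\mathcal M\ne[T]$. For a vertex $t$ of depth $d$, write $r_t:=2^{-d}$.

**Lemma A.1.**

*(i) For $t>1$ we have $\Delta_{t,p_t}\le r_{p_t}$. Consequently $\Delta_{t,v}\le2r_v$ for every ancestor $v$ of $t$.*

*(ii) Distinct $s,t\in\mathcal H_d$ satisfy $\Delta_{s,t}>2^{-d}/c$.*

*Proof.* The first claim of (i) holds by the choice of $p_t$ in steps 2 and 3. Summing it along the path from $v$ to $t$ gives $\Delta_{t,v}\le r_v(1+\frac12+\frac14+\cdots)=2r_v$.

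For (ii), say $s<t$. On trial $t$ we had $s\in\mathcal H_d$ and $\delta=d-1$. The maximality of $\delta$ gives $2^{-d}<\Delta_{s_d,t}\le c\Delta_{s,t}$. □

**Definition A.2.** Let $n(t)$ be the earliest trial outside $\mathcal M$ at distance $\theta_t$ from $t$. Call a vertex $v$ *remote* if $\theta_v>\beta r_v$. The *anchor* of $t$ is the first remote vertex on the path from the root to $t$, or $t$ itself if there is none. Set $\hat y_t:=y_{n(v)}$, where $v$ is the anchor of $t$.

**Lemma A.3.** *For all $t\in[T]$ we have $\hat y_t\in\mathcal Y_t$.*

*Proof.* Let $v$ be the anchor of $t$. It suffices to show that $\Delta_{t,n(v)}\le\lambda\theta_t$, which is clear if $v=t$. Otherwise $v$ is remote, so Lemma A.1(i) gives $\Delta_{t,v}\le2r_v<2\theta_v/\beta$. By the triangle inequality:
$$\Delta_{t,n(v)}\le\theta_v+\Delta_{t,v}\le(1+2/\beta)\theta_v$$
and:
$$\theta_t\ge\Delta_{v,n(t)}-\Delta_{t,v}\ge(1-2/\beta)\theta_v .$$
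The claim follows because $\lambda=(1+2/\beta)/(1-2/\beta)$. □

**Lemma A.4.** *We have $\Phi(\hat{\boldsymbol y})\le1+\Psi L$.*

*Proof.* Suppose that $\hat{\boldsymbol y}$ cuts $t$, and let $p:=p_t$. No ancestor of $p$ is remote, since otherwise $p$ and $t$ would have the same anchor. So $\theta_p\le\beta r_p$, and each of $p$ and $t$ is its own anchor. Therefore $y_{n(t)}\ne y_{n(p)}$. In particular $t$ is not binned, because $\Delta_{t,p}=0$ would force $n(t)=n(p)$.

Both $n(t)$ and $n(p)$ lie outside $\mathcal M$, and $\boldsymbol y$ gives at least one of them a label other than $y_t$. Since $\Delta_{t,n(t)}\le\Delta_{t,n(p)}$, Lemma A.1(i) gives:
$$\gamma_t\le\Delta_{t,n(p)}\le\Delta_{t,p}+\theta_p\le(\beta+1)r_p=2(\beta+1)r_t.\tag{2}$$

Now let $s$ and $t$ be distinct cut vertices of the same depth $d$. Neither is binned, so both lie in $\mathcal H_d$. By Lemma A.1(ii) and (2):
$$\Delta_{s,t}>r_t/c\ge z\gamma_t .$$
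Thus the cut vertices of depth $d$ form a packing, and there are at most $\Psi$ of them. If there are any, then $d\ge1$, and (2) gives $\Lambda\le2(\beta+1)2^{-d}$, that is, $d\le L$. Hence at most $\Psi L$ vertices are cut. □

This proves (1). For $t\notin\mathcal M$ we have $\theta_t=0$, so $\mathcal Y_t=\{y_t\}$ because $\boldsymbol y$ is a policy, and hence $\hat y_t=y_t$. The labelling $\hat{\boldsymbol y}$ does not depend on the losses or the actions, so:
$$R(\boldsymbol y)=\sum_{t\in\mathcal M}\mathbb E[\ell_{t,\hat y_t}-\ell_{t,y_t}]+R(\hat{\boldsymbol y})\le\sum_{t\in\mathcal M}\mu_t+R(\hat{\boldsymbol y}).$$
Applying Theorem 3.1 or Theorem 3.2 to $\hat{\boldsymbol y}$, with $\Phi(\hat{\boldsymbol y})\le1+\Psi L\le2\Psi L$, completes the proof. ∎

## B Proof of Theorem 3.1

Condition on the losses and let $W_t$ be the total weight of all labellings on trial $t$, so that $W_1=1$. Using $\ln x\le x-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have:
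$$\ln\frac{W_{t+1}}{W_t}=\ln\sum_{a\in[K]}\pi_{t,a}e^{-\eta\hat\ell_{t,a}}\le-\eta\ell_{t,a_t}+\frac{\eta^2}{2\pi_{t,a_t}}.$$
Summing over $t$ and using $W_{T+1}\ge w_{T+1}(\boldsymbol u)$ gives:
$$\sum_{t\in[T]}\left(\ell_{t,a_t}-\hat\ell_{t,u_t}\right)\le\frac1\eta\ln\frac1{w_1(\boldsymbol u)}+\frac\eta2\sum_{t\in[T]}\frac1{\pi_{t,a_t}}.$$
We have $\mathbb E[\hat\ell_{t,u_t}]=\ell_{t,u_t}$ and $\mathbb E[1/\pi_{t,a_t}]=K$. Also:
$$w_1(\boldsymbol u)\ge\frac1K\,(KT)^{1-\Phi(\boldsymbol u)}\left(1-\frac1T\right)^{T-1}\ge e^{-1}(KT)^{-\Phi(\boldsymbol u)}.$$
Taking expectations therefore gives:
$$R(\boldsymbol u)\le\frac{1+\Phi(\boldsymbol u)\ln(KT)}{\eta}+\frac{\eta KT}2,$$
which is the stated bound since $\eta=\rho/\sqrt{KT}$. ∎
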